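\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ip}[2]{\left\langle#1,\,#2\right\rangle}
\newcommand{\CAT}{{\rm CAT}}
\newcommand{\diam}{{\rm diam}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE
{\sf Alternating Projections in $\CAT(\kappa)$ Spaces \\ \medskip
without a Common Point}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We extend the convergence theorem of Choi, Ji and Lim for alternating projections in a $\CAT(\kappa)$ space, $\kappa>0$, to sets which need not meet. The existence of a common point is replaced by a sharp inequality between the distance of the sets and their roundness. In spaces of dimension at most two we prove strong convergence for arbitrary closed convex sets, with no intersection, regularity or compactness assumption. Three-dimensional examples show that neither the inequality nor the dimension bound can be relaxed.
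\end{abstract}

\section{Introduction}

Let $A$ and $B$ be non-empty closed convex sets with metric projections $P_A$ and $P_B$. Starting from a point $x_0$, the \textit{alternating projection method} visits the two sets in turn:
\begin{equation}\label{eq:AP}
a_n=x_{2n-1}=P_A(x_{2n-2}),\qquad b_n=x_{2n}=P_B(x_{2n-1}),\qquad n\ge1.
\end{equation}
In a Hilbert space, $\{x_n\}$ converges in norm if the sets are subspaces (von Neumann \cite{vN}), and weakly if they have a common point (Br\`egman \cite{Br}). Hundal \cite{Hu} showed that norm convergence can fail in the latter case. A common point is not essential. If the distance $d(A,B)$ is attained, then $(a_n,b_n)$ converges weakly to a \textit{best approximation pair}, that is, a pair $(a,b)\in A\times B$ with $d(a,b)=d(A,B)$; see Cheney and Goldstein \cite{CG} and Bauschke and Borwein \cite{BB}.

For $\CAT(0)$ spaces, where $\Delta$-convergence plays the role of weak convergence, intersecting sets were treated by Ba\v{c}\'ak, Searston and Sims \cite{BSS}. For disjoint sets see Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} and Lytchak and Petrunin \cite{LP}.

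Choi, Ji and Lim \cite[Theorem 3.7]{CJL} considered a complete $\CAT(\kappa)$ space with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$. Assuming $A\cap B\ne\emptyset$, they proved that $\{x_n\}$ $\Delta$-converges to a common point, strongly if the pair is boundedly regular, and linearly if it is boundedly linearly regular. Cyclic projections onto several sets are studied in \cite{ALN,LL}, and local linear convergence for non-convex sets in \cite{LLN}. These results on projections in positive curvature concern intersecting sets, and they obtain strong convergence from regularity or compactness. The $\CAT(0)$ arguments for disjoint sets use nonexpansiveness of projections, which is lost when $\kappa>0$.

The aim of this paper is to remove these restrictions, in the spaces considered in \cite{CJL}. We measure the convexity of a set by a number $\alpha\ge0$. Every closed convex set is \textit{$0$-round}, and for $\kappa=1$ every intersection of balls of radius $\pi/2-\alpha$ is \textit{$\alpha$-round}. For an $\alpha$-round set $A$ and a $\beta$-round set $B$, we extend all three assertions of \cite[Theorem 3.7]{CJL} under the condition
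\begin{equation}\label{eq:gap}
d(A,B)\le\alpha+\beta .
\end{equation}
Their theorem is the case $\alpha=\beta=0$. If $0<d(A,B)<\alpha+\beta$, the method converges linearly to a best approximation pair without any regularity assumption. On the other hand, every value $d(A,B)>\alpha+\beta$ admits compact sets in the $3$-sphere for which neither $\{a_n\}$ nor $\{b_n\}$ $\Delta$-converges. Thus \eqref{eq:gap} is sharp, and the Hilbert space theorem for disjoint sets is false in positive curvature.

Our second result is that in dimension at most two, $\{a_n\}$ and $\{b_n\}$ converge strongly for \emph{all} closed convex sets $A$ and $B$. The space need not be locally compact. To our knowledge this is new even for intersecting sets in $\CAT(0)$ spaces.

Section 2 collects the tools. Section 3 treats round sets (Theorem \ref{thm:round}), and Section 4 treats two-dimensional spaces (Theorem \ref{thm:two} and Corollary \ref{cor:zero}). Section 5 contains the examples showing sharpness.

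\section{Preliminary}

\subsection{$\CAT(\kappa)$ spaces}

For $\kappa>0$ put $D_\kappa=\pi/\sqrt\kappa$. A metric space is $\CAT(\kappa)$ if points at distance less than $D_\kappa$ are joined by geodesics, and geodesic triangles of perimeter less than $2D_\kappa$ are no thicker than their comparison triangles in the sphere of curvature $\kappa$; see \cite{BH}. Multiplying the metric by $\sqrt\kappa$ changes neither convex sets nor projections, so we may take $\kappa=1$.

\emph{Throughout, $(M,d)$ is a complete $\CAT(1)$ space with $D:=\diam(M)<\pi/2$.}

We write $\gamma_{x,y}:[0,1]\to M$ for the unique geodesic from $x$ to $y$, $[x,y]$ for its image, and
\[
\ip xy=\cos d(x,y)\in[\cos D,1].
\]
Comparison with the sphere gives the following standard facts. Balls are convex. If $w\in[y,z]$, $u=d(y,w)$ and $v=d(w,z)$, then
\begin{equation}\label{eq:concave}
\sin(u+v)\ip xw\ge\sin v\ip xy+\sin u\ip xz .
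\end{equation}
Alexandrov angles satisfy the triangle inequality, and
\begin{equation}\label{eq:cosine}
\ip yz\le\ip xy\ip xz+\sin d(x,y)\sin d(x,z)\cos\angle_x(y,z).
\end{equation}
Since radial contraction of a hemisphere towards its center is $1$-Lipschitz, we also have
\begin{equation}\label{eq:geod}
d(\gamma_{x,y}(s),\gamma_{x',y'}(s))\le d(x,x')+d(y,y'),\qquad s\in[0,1].
\end{equation}
In particular, non-empty convex subsets of $M$ are contractible.

The Euclidean cone over $M$ consists of the points $rx$, with $r\ge0$ and $x\in M$. Its distance is given by $|rx-sy|^2=r^2+s^2-2rs\ip xy$. By Berestovskii's theorem it is $\CAT(0)$ \cite[Theorem II.3.14]{BH}. Reshetnyak's four-point inequality in this cone (see \cite[inequality (2)]{ALN}) reads
\begin{equation}\label{eq:CS}
\ip{rx-sy}{r'x'-s'y'}\le|rx-sy|\,|r'x'-s'y'|,\qquad r,s,r',s'\ge0,
\end{equation}
where the left side stands for its formal bilinear expansion. Note that $|x-y|=2\sin(d(x,y)/2)$ is bi-Lipschitz equivalent to $d(x,y)$. The passage to the cone is classical; a recent use in fixed point theory is \cite{ET}.

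\begin{proposition}[\cite{BH,EF}]\label{prop:proj}
Let $A\subseteq M$ be non-empty, closed and convex. Each $x\in M$ has a unique nearest point $a=P_A(x)$ in $A$, and $P_A$ is constant on $[x,a]$. If $x\notin A$ and $z\in A\setminus\{a\}$, then $\angle_a(x,z)\ge\pi/2$.
\end{proposition}

\subsection{$\Delta$-convergence}

An \textit{asymptotic center} of a sequence $\{y_n\}$ is a minimizer of the function $x\mapsto\limsup_nd(x,y_n)$. The sequence \textit{$\Delta$-converges} to $x$ if every subsequence has $x$ as its only asymptotic center. It is \textit{Fej\'er monotone} with respect to a non-empty set $C$ if $d(y_n,c)$ is non-increasing for each $c\in C$. In that case
\begin{equation}\label{eq:fejer}
d(y_m,y_n)\le2d(y_n,C),\qquad m\ge n.
\end{equation}

\begin{proposition}[\cite{EF,HFLL}]\label{prop:delta}
Every sequence in $M$ has exactly one asymptotic center. If a sequence is Fej\'er monotone with respect to $C$, and the $\Delta$-limits of all its $\Delta$-convergent subsequences lie in $C$, then it $\Delta$-converges to a point of $C$.
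\end{proposition}

\subsection{Dimension}

We write $\dim M\le2$ if every compact subset of $M$ has covering dimension at most two. By Kleiner \cite[Theorem A]{Kl}, this agrees with the usual geometric dimension of spaces with curvature bounded above. We use this hypothesis only through the next lemma, a form of the classical characterization of dimension by essential maps.

\begin{lemma}\label{lem:cube}
Suppose that $\dim M\le2$. Let $Q=[0,1]^3$, and let $\Phi:Q\to M$ and $f=(f_1,f_2,f_3):M\to\mathbb R^3$ be continuous. Assume that, for each $i$, we have $f_i\circ\Phi\le0$ on the face $\{s_i=0\}$ and $f_i\circ\Phi\ge0$ on the face $\{s_i=1\}$. Then $f$ has a zero in $\Phi(\partial Q)$.

In particular, for every continuous $\Phi:Q\to M$, some two opposite faces have intersecting images.
\end{lemma}

\begin{proof}
A continuous map into $\mathbb S^2$, defined on a closed subset of a compact metric space of dimension at most two, extends to the whole space \cite[Theorem VI 4]{HW}. If $f$ had no zero in $\Phi(\partial Q)$, then $f/|f|$ would extend from this set to a map $F:\Phi(Q)\to\mathbb S^2$. The map $F\circ\Phi$ would satisfy the stated sign conditions and have no zero in $Q$. This contradicts the Poincar\'e--Miranda theorem. For the last assertion, take
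$f_i=d(\cdot,\Phi\{s_i=0\})-d(\cdot,\Phi\{s_i=1\})$.
\end{proof}

\section{Alternating Projections onto Round Sets}

Let $0\le\alpha<\pi/2$. We call a non-empty closed set $A\subseteq M$ \textit{$\alpha$-round} if, for all $y,z\in A$ and $w\in[y,z]$, it contains the closed ball of $M$ with center $w$ and radius
\[
2\tan\alpha\,\tan\frac{d(y,w)}2\,\tan\frac{d(w,z)}2 .
\]
The $0$-round sets are exactly the non-empty closed convex sets, and an $\alpha$-round set is $\alpha'$-round for $0\le\alpha'\le\alpha$. This is a spherical version of strong convexity of sets; see \cite{Vi} for Euclidean spaces and \cite{SM} for Riemannian variants.

\begin{example}\label{ex:balls}
Let $M$ be a convex subset of a $\CAT(1)$ space $X$, possibly $X=M$. Then every non-empty intersection of $M$ with closed balls of $X$ of radii at most $\pi/2-\alpha$ is $\alpha$-round.

It suffices to consider one ball, with center $q$ and radius $R>0$. Let $y,z\in M$ lie in this ball, let $w,u,v$ be as in \eqref{eq:concave}, and put $T=\tan(u/2)\tan(v/2)$. Inequality \eqref{eq:concave}, which holds in the triangle $q,y,z$, gives
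\[
\cos d(q,w)\ge\frac{1+T}{1-T}\cos R\ge(1+2T)\cos R .
\]
Hence $d(q,w)\le R$ and $2T\cos R\le(R-d(q,w))\sin R$. Therefore $R-d(q,w)\ge2T\tan\alpha$, as required.
\end{example}

We use the notation
\[
A_\alpha=\{x\in M: d(x,A)\le\alpha\},\qquad
\lambda_\alpha(t)=\frac{\cos(t-\alpha)}{\cos\alpha}=\cos t+\tan\alpha\sin t .
\]
Part (ii) of the next lemma is the main estimate of this section. It compares $x$ and $P_A(x)$ as seen from points which may lie outside $A$. Part (iii) is an analogue of the contraction property of projections onto strongly convex sets in Hilbert spaces \cite{BG}.

\begin{lemma}\label{lem:round}
Let $A$ be $\alpha$-round, $x\in M$, $a=P_A(x)$ and $t=d(x,A)$.
\begin{itemize}
\item[{\rm(i)}] For all $z\in A$,
\begin{equation}\label{eq:proj}
\ip xa-\ip xz\ge\lambda_\alpha(t)\,(1-\ip az).
\end{equation}
\item[{\rm(ii)}] For all $c\in A_\alpha$,
\begin{equation}\label{eq:key}
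\cos\alpha\ip xc\le\cos(t-\alpha)\ip ac .
\end{equation}
\item[{\rm(iii)}] If $x'\in M$, $a'=P_A(x')$ and $t'=d(x',A)$, then
\begin{equation}\label{eq:lip}
\tfrac12\big(\lambda_\alpha(t)+\lambda_\alpha(t')\big)\,|a-a'|\le|x-x'| .
\end{equation}
In particular, the projection onto any non-empty closed convex set is Lipschitz, with a constant depending only on $D$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume that $t>0$ and $s:=d(a,z)>0$. Let $w_u\in[a,z]$ be at distance $u$ from $a$, and put $\rho(u)=2\tan\alpha\tan\frac u2\tan\frac{s-u}2$. The ball of radius $\rho(u)$ about $w_u$ lies in $A$ and $x\notin A$, so $d(x,w_u)\ge t+\rho(u)$. By \eqref{eq:concave},
\[
\sin s\,\cos(t+\rho(u))\ge\sin(s-u)\cos t+\sin u\ip xz ,
\]
with equality at $u=0$. We compare right derivatives at $0$. Since $\rho'(0)\sin s=\tan\alpha\,(1-\cos s)$, we obtain
\[
\ip xz\le\cos t\cos s-\tan\alpha\sin t\,(1-\cos s),
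\]
which is \eqref{eq:proj}.

(ii) Write $V$ for the formal difference $\cos(t-\alpha)\,a-\cos\alpha\,x$. A direct computation gives $|V|=\sin t$, and \eqref{eq:proj} is equivalent to
\begin{equation}\label{eq:ball}
\ip Vz\ge\sin\alpha\sin t .
\end{equation}
Take $z=P_A(c)$. Since $\ip zc\ge\cos\alpha$, we have $|z-\cos\alpha\,c|\le\sin\alpha$. By \eqref{eq:CS},
\[
\ip Vz-\cos\alpha\ip Vc\le\sin\alpha\sin t .
\]
Together with \eqref{eq:ball} this gives $\ip Vc\ge0$, which is \eqref{eq:key}.

(iii) Add \eqref{eq:proj} for $x$ with $z=a'$ to \eqref{eq:proj} for $x'$ with $z=a$. The result is
\[
\tfrac12\big(\lambda_\alpha(t)+\lambda_\alpha(t')\big)|a-a'|^2\le\ip{x-x'}{a-a'},
\]
and \eqref{eq:CS} gives \eqref{eq:lip}. Finally, $\lambda_0(t)\ge\cos D$.
\end{proof}

\begin{lemma}\label{lem:center}
Let $A$ be $\alpha$-round and let $d(z_n,A_\alpha)\to0$. Then the asymptotic center $x$ of $\{z_n\}$ belongs to $A_\alpha$.
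\end{lemma}

\begin{proof}
Suppose that $t=d(x,A)>\alpha$. Let $a=P_A(x)$, and let $x'\in[x,a]$ be at distance $\alpha$ from $a$. For $c\in A_\alpha$, \eqref{eq:concave} and \eqref{eq:key} give
\[
\sin t\ip{x'}c\ge\sin\alpha\ip xc+\sin(t-\alpha)\ip ac\ge\frac{\sin t}{\cos(t-\alpha)}\ip xc .
\]
Therefore $0<\liminf_n\ip x{z_n}\le\cos(t-\alpha)\liminf_n\ip{x'}{z_n}$. It follows that $\limsup_n d(x',z_n)<\limsup_n d(x,z_n)$, a contradiction.
\end{proof}

For the sequence \eqref{eq:AP}, we write from now on
\[
\delta=d(A,B),\qquad t_n=d(x_n,x_{n+1})\quad(n\ge1).
\]
Since $x_{n+2}$ is the nearest point to $x_{n+1}$ in a set containing $x_n$, we have $t_n\ge t_{n+1}\ge\delta$.

Suppose that $\delta=\sigma+\tau$ with $\sigma,\tau\ge0$. Put $\sigma_n=\sigma$ for odd $n$ and $\sigma_n=\tau$ for even $n$. The \textit{division point} $y_n$ is the point of $[x_n,x_{n+1}]$ at distance $\sigma_n$ from $x_n$. It determines the next iterate, because
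\begin{equation}\label{eq:recover}
b_n=P_B(y_{2n-1}),\qquad a_{n+1}=P_A(y_{2n}).
\end{equation}
We also put
\[
C=A_\sigma\cap B_\tau,\qquad e(x)=\max\{d(x,A_\sigma),d(x,B_\tau)\}.
\]
The sets $A_\sigma$ and $B_\tau$ are \textit{boundedly regular} if $e(z_n)\to0$ implies $d(z_n,C)\to0$. When $\delta=0$, we simply have $y_n=x_n$, $A_\sigma=A$ and $B_\tau=B$.

We can now state the first main result.

\begin{theorem}\label{thm:round}
Let $M$ be a complete $\CAT(1)$ space with $\diam(M)<\pi/2$. Let $A$ be $\alpha$-round and $B$ be $\beta$-round, and assume that $\delta=d(A,B)\le\alpha+\beta$. Fix $\sigma\in[0,\alpha]$ and $\tau\in[0,\beta]$ with $\sigma+\tau=\delta$. Then $C\neq\emptyset$, and $(P_A(c),P_B(c))$ is a best approximation pair for every $c\in C$. For every starting point, $t_n\to\delta$ and the following hold.
\begin{itemize}
\item[{\rm(i)}] $\{y_n\}$ is Fej\'er monotone with respect to $C$ and $\Delta$-converges to a point $c\in C$.
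\item[{\rm(ii)}] If $A_\sigma$ and $B_\tau$ are boundedly regular, or if $A$ or $B$ is compact, then $y_n\to c$, $a_n\to P_A(c)$ and $b_n\to P_B(c)$.
\item[{\rm(iii)}] If there is $k>0$ such that $d(x,C)^2\le k\,(e(x)^2+\delta e(x))$ for all $x\in M$, then these three sequences converge linearly.
\item[{\rm(iv)}] If $0<\delta<\alpha+\beta$, then the best approximation pair $(a,b)$ is unique, and
\[
\limsup_{n\to\infty}\big(d(a_n,a)+d(b_n,b)\big)^{1/n}\le\frac{\cos\alpha\cos\beta}{\cos(\delta-\alpha)\cos(\delta-\beta)}<1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The set $A$ is $\sigma$-round and $B$ is $\tau$-round. Choose segments from $A$ to $B$ whose lengths tend to $\delta$, and on each take the point at distance $\sigma$ from the end in $A$. By Lemma \ref{lem:center}, the asymptotic center of these points lies in $C$. For any $c\in C$ we have $d(P_A(c),P_B(c))\le\sigma+\tau=\delta$. This proves the first two assertions.

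Put $\varepsilon_n=t_n-\delta$. The point $y_n$ is within $\sigma_n$ of the set onto which the $n$-th step projects. Its distance from the other set is $d(y_n,x_{n+1})=\sigma_{n+1}+\varepsilon_n$. Hence $e(y_n)=\varepsilon_n$. Fix $c\in C$ and set
\[
L_n=\frac{\ip{x_n}c}{\cos\sigma_n},\qquad q_n=\frac{\cos(\sigma_n+\varepsilon_n)}{\cos\sigma_n}\in(0,1].
\]
Both $x_n$ and $y_n$ project to $x_{n+1}$. Applying \eqref{eq:key} to these two points, with parameter $\sigma_{n+1}$, gives
\begin{equation}\label{eq:L}
L_n\le q_nL_{n+1},\qquad\ip{y_n}c\le L_{n+1}\cos\varepsilon_n .
\end{equation}
By \eqref{eq:concave} and the inequalities $L_{n+1}\ge L_n$ and $\cos\sigma_{n+1}\ge\cos(t_n-\sigma_n)$,
\[
\sin t_n\ip{y_n}c\ge L_n\big(\sin(t_n-\sigma_n)\cos\sigma_n+\sin\sigma_n\cos\sigma_{n+1}\big)\ge L_n\sin t_n .
\]
If $t_n=0$, then $\sigma_n=0$ and $\ip{y_n}c=L_n$. So in all cases
\begin{equation}\label{eq:chain}
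L_n\le\ip{y_n}c\le L_{n+1},
\end{equation}
and $\{y_n\}$ is Fej\'er monotone with respect to $C$.

By \eqref{eq:L} and \eqref{eq:chain}, $\ip{y_n}c\le q_{n+1}q_{n+2}\ip{y_{n+3}}c$ for all $c\in C$. One of the indices $j\in\{n+1,n+2\}$ has $\sigma_j\ge\delta/2$, and for this index
\[
-\log q_j\ge1-q_j=1-\cos\varepsilon_j+\tan\sigma_j\sin\varepsilon_j\ge\tfrac14(\varepsilon_j^2+\delta\varepsilon_j).
\]
As $\{\varepsilon_n\}$ is non-increasing, the numbers $\ell_n=-\log\cos d(y_n,C)\ge0$ satisfy
\begin{equation}\label{eq:descent}
\ell_{n+3}+\tfrac14(\varepsilon_{n+3}^2+\delta\varepsilon_{n+3})\le\ell_n .
\end{equation}
In particular $\varepsilon_n\to0$, that is, $t_n\to\delta$.

(i) Since $e(y_n)\to0$, Lemma \ref{lem:center} places the asymptotic center of every subsequence of $\{y_n\}$ in $C$. Proposition \ref{prop:delta} applies. From now on $c$ denotes the $\Delta$-limit.

(ii) In the regular case $d(y_n,C)\to0$. By \eqref{eq:fejer}, $\{y_n\}$ converges, and its limit must be $c$. If $A$ or $B$ is compact, then $\{x_n\}$ is relatively compact by continuity of the projections, and so is $\{y_n\}$ by \eqref{eq:geod}. A convergent subsequence of $\{y_n\}$ has limit $c$, and Fej\'er monotonicity gives $y_n\to c$. In both cases \eqref{eq:recover} finishes the proof.

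(iii) There is $K$, depending only on $D$, such that $\frac12d(y_n,C)^2\le\ell_n\le Kd(y_n,C)^2$. The hypothesis and \eqref{eq:descent} give
\[
\Big(1+\frac1{4kK}\Big)\ell_{n+3}\le\ell_n .
\]
Thus $d(y_n,C)$ decays geometrically. By \eqref{eq:fejer}, $y_n\to c$ and $d(y_n,c)\le2d(y_n,C)$. Now use \eqref{eq:recover} and the Lipschitz continuity of the projections.

(iv) Let $(a,b)$ be any best approximation pair, so that $P_B(a)=b$ and $P_A(b)=a$. By \eqref{eq:lip},
\[
|b_n-b|\le\frac{2\,|a_n-a|}{\lambda_\beta(t_{2n-1})+\lambda_\beta(\delta)},\qquad
|a_{n+1}-a|\le\frac{2\,|b_n-b|}{\lambda_\alpha(t_{2n})+\lambda_\alpha(\delta)} .
\]
Since $t_n\to\delta$, the upper limit in (iv) is at most $1/(\lambda_\alpha(\delta)\lambda_\beta(\delta))$, which is the stated bound. It is less than $1$ because
\[
\cos(\delta-\alpha)\cos(\delta-\beta)-\cos\alpha\cos\beta=\sin\delta\,\sin(\alpha+\beta-\delta)>0 .
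\]
So $(a_n,b_n)$ converges to every best approximation pair, and there is only one.
\end{proof}

\begin{remark}
For $\alpha=\beta=0$ we have $y_n=x_n$ and $C=A\cap B$, and the hypothesis of (iii) is linear regularity. Then (i)--(iii) contain \cite[Theorem 3.7 and Corollary 3.9]{CJL}. The passage from Fej\'er monotonicity to convergence follows the scheme of \cite{BSS,CJL}. The new ingredients are \eqref{eq:key} and \eqref{eq:chain}, which produce a Fej\'er monotone sequence when there is no common point. Note that for $\delta>0$, assertion (i) concerns the division points rather than the iterates.
\end{remark}

\section{Alternating Projections in Dimension Two}

In this section $\dim M\le2$, and $A,B$ are arbitrary non-empty closed convex subsets of $M$. We begin with the case $\delta=0$.

\begin{lemma}\label{lem:meet}
If $\delta=0$, then $\{x_n\}$ converges to a point of $A\cap B$.
\end{lemma}

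\begin{proof}
By Theorem \ref{thm:round}, the set $C=A\cap B$ is non-empty, $t_n\to0$, and $\{x_n\}$ is Fej\'er monotone with respect to $C$. It suffices to show that $\{a_n\}$ is Cauchy. Suppose that it is not. By \eqref{eq:fejer}, there is $\eta>0$ such that $d(x_n,C)>3\eta$ for all $n\ge1$, and $d(a_k,a_l)>4\eta$ for some arbitrarily large $k<l$. Fix $p\in C$ and let $r=\lim_nd(x_n,p)\ge3\eta$.

Let $a(s)\in A$ and $b(s)\in B$, $s\ge1$, be the piecewise geodesic paths with $a(n)=a_n$ and $b(n)=b_n$. Put $\Psi(s,u)=\gamma_{a(s),b(s)}(u)$. Since $t_n\to0$, we can choose $k<l$ as above so large that
\[
d(\Psi(s,u),a_{\lfloor s\rfloor})<\eta,\qquad|d(\Psi(s,u),p)-r|<\eta/2
\]
for all $s\ge k$ and $u\in[0,1]$. For $(s,u,v)\in[k,l]\times[0,1]^2$, let $\Phi(s,u,v)$ be the point of $[\Psi(s,u),p]$ at distance $v\eta$ from $\Psi(s,u)$. Then $\Phi$ is continuous and $d(\Phi(s,u,v),a_{\lfloor s\rfloor})<2\eta$.

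It follows that the faces $s=k$ and $s=l$ have disjoint images, and that the image of $\Phi$ misses $C$. The faces $u=0$ and $u=1$ are mapped into $A$ and $B$ respectively, so their images are disjoint too. Finally, $d(\Phi,p)>r-\eta/2$ on the face $v=0$, and $d(\Phi,p)<r-\eta/2$ on the face $v=1$. This contradicts Lemma \ref{lem:cube}.
\end{proof}

In the next three lemmas we assume $\delta>0$, and $K$ denotes positive constants which depend only on $D$ and $\delta$ and may change from line to line. Fej\'er monotonicity is no longer available. We study instead the surface swept out by the segments $[x_n,x_{n+1}]$. For $n\ge1$, put
\[
h_n=d(x_n,x_{n+2}),\qquad F_n=\bigcup_{w\in[x_n,x_{n+2}]}[x_{n+1},w].
\]
We call the compact set $F_n$ the $n$-th \textit{fan}. Let
\[
g(z)=d(z,A)+d(z,B).
\]

\begin{lemma}\label{lem:fan}
For all $n\ge1$:
\begin{itemize}
\item[{\rm(i)}] $h_n^2\le K(t_n-t_{n+1})$;
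\item[{\rm(ii)}] $t_n-K(t_n-t_{n+1})\le g(z)\le t_n$ for all $z\in F_n$;
\item[{\rm(iii)}] $\diam\,P_B(F_n)\le Kh_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Inequality \eqref{eq:proj} with $\alpha=0$, $x=x_{n+1}$ and $z=x_n$ gives
\[
(1-\cos h_n)\cos D\le\cos t_{n+1}-\cos t_n\le t_n-t_{n+1}.
\]

(ii) By symmetry we may assume that $b:=x_{n+1}\in B$. Let $z\in[b,w]$ with $w\in[x_n,x_{n+2}]\subseteq A$. Convexity of balls gives $g(z)\le d(b,w)\le t_n$.

Put $\rho=d(b,z)$. Then $d(z,A)\ge d(b,A)-\rho=t_{n+1}-\rho$. In view of (i), it remains to prove that
\begin{equation}\label{eq:second}
d(z,B)\ge\rho-Kh_n^2 .
\end{equation}
We may assume $\rho>0$. Let $\varphi=\angle_b(x_n,w)=\angle_b(x_n,z)$. Both $x_n$ and $w$ are at distance at least $\delta$ from $b$, so \eqref{eq:cosine} gives
\[
\cos h_n\le\ip{x_n}w\le1-(1-\cos\varphi)\sin^2\delta .
\]
Hence $\varphi\le Kh_n$. For $b'\in B\setminus\{b\}$, Proposition \ref{prop:proj} yields $\angle_b(z,b')\ge\pi/2-\varphi$, so $\cos\angle_b(z,b')\le\varphi$. With $s=d(b,b')$, it follows from \eqref{eq:cosine} that
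\[
0<\ip z{b'}\le\cos\rho\cos s+\varphi\sin\rho\sin s\le(\cos^2\rho+\varphi^2\sin^2\rho)^{1/2}.
\]
This also holds for $b'=b$. Therefore $\sin^2\rho-\sin^2d(z,B)\le\varphi^2\sin^2\rho$. Since $d(z,B)\le\rho\le D$, we conclude that
\[
(\rho-d(z,B))\cos D\le\sin\rho-\sin d(z,B)\le\varphi^2,
\]
which proves \eqref{eq:second}.

(iii) By \eqref{eq:geod}, every point of $F_n$ is within $h_n$ of each of the segments $[x_n,x_{n+1}]$ and $[x_{n+1},x_{n+2}]$. The Lipschitz map $P_B$ is constant on one of them.
\end{proof}

The next lemma says that the fans which are met again later have small total width.

\begin{lemma}\label{lem:return}
Let $1\le n<k$, and let $I$ be the set of indices $i\in\{n,\dots,k-1\}$ such that $F_i$ meets $F_j$ for some $j\ge k$. Then
\[
\sum_{i\in I}h_i\le K\sqrt{t_n-t_k}.
\]
\end{lemma}

\begin{proof}
Put $E_i=t_i-t_k$ for $n\le i\le k$. Let $i\in I$ and $z\in F_i\cap F_j$ with $j\ge k$. By Lemma \ref{lem:fan}(ii), $t_i-K(t_i-t_{i+1})\le g(z)\le t_j\le t_k$. Hence
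\[
E_i\le K(E_i-E_{i+1})\le2K\sqrt{E_i}\,\big(\sqrt{E_i}-\sqrt{E_{i+1}}\big).
\]
Lemma \ref{lem:fan}(i) gives $h_i\le K\sqrt{E_i}$, and so $h_i\le K(\sqrt{E_i}-\sqrt{E_{i+1}})$. These differences are non-negative for all $n\le i<k$, and their sum is $\sqrt{E_n}$.
\end{proof}

For odd $n<m$, define the \textit{straight strip}
\[
S(n,m)=\bigcup_{u\in[0,1]}\big[\gamma_{x_n,x_m}(u),\,\gamma_{x_{n+1},x_{m+1}}(u)\big].
\]
Let $t_\infty=\lim_nt_n$. We now use the dimension to show that the iterates in $B$ between times $n$ and $m$ stay close to the projection of this strip.

\begin{lemma}\label{lem:strip}
For all odd $n<k<m$,
\[
d\big(x_{k+1},P_B(S(n,m))\big)\le K\sqrt{t_n-t_\infty}.
\]
\end{lemma}

\begin{proof}
Let $\psi(z)=d(P_B(z),x_{k+1})$. The left side is $\zeta_0:=\min_{S(n,m)}\psi$, and we may assume $\zeta_0>0$. Put
\[
F^-=\bigcup_{n\le i<k}F_i,\qquad F^+=\bigcup_{k\le j<m}F_j .
\]
Define $p_i\in A\times B$ by $p_i=(x_i,x_{i+1})$ for odd $i$ and $p_i=(x_{i+1},x_i)$ for even $i$. Join $p_i$ to $p_{i+1}$ by keeping $x_{i+1}$ fixed and moving $x_i$ along the geodesic to $x_{i+2}$. The segments joining the two coordinates of the points of this path fill exactly $F_i$.

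We map the boundary of the square $\{(s_1,s_2)\}=[0,1]^2$ into $A\times B$ as follows.
\begin{itemize}
\item On $s_1=0$ the map is constant, equal to $p_k$.
\item On $s_2=0$ it follows the above paths backwards from $p_k$ to $p_n$.
\item On $s_2=1$ it follows them forwards from $p_k$ to $p_m$.
\item On $s_1=1$ it is $(\gamma_{x_n,x_m}(s_2),\gamma_{x_{n+1},x_{m+1}}(s_2))$.
\end{itemize}
As $A\times B$ is contractible, this map has a continuous extension $(a,b):[0,1]^2\to A\times B$. Set
\[
\Phi(s_1,s_2,s_3)=\gamma_{a(s_1,s_2),\,b(s_1,s_2)}(s_3).
\]
The faces $s_1=0,1$ have images $[x_k,x_{k+1}]$ and $S(n,m)$. The faces $s_2=0,1$ have images $F^-$ and $F^+$. The faces $s_3=0,1$ are mapped into $A$ and $B$.

Fix $\zeta\in(0,\zeta_0)$ and let
\[
f_1=\psi-\zeta,\qquad f_2=d(\cdot,F^-)-d(\cdot,F^+),\qquad f_3=d(\cdot,A)-d(\cdot,B).
\]
Since $\psi=0$ on $[x_k,x_{k+1}]$ and $\delta>0$, the sign conditions of Lemma \ref{lem:cube} hold, and they are strict for $f_1$ and $f_3$. The zero $z$ provided by that lemma therefore lies in $F^-\cup F^+$. As $f_2(z)=0$, it lies in $F^-\cap F^+$. Thus $z\in F_i$ for some $i$ in the set $I$ of Lemma \ref{lem:return}, and $\psi(z)=\zeta$.

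We have shown that the sets $\psi(F_i)$, $i\in I$, cover the interval $(0,\zeta_0)$. By Lemma \ref{lem:fan}(iii), $\zeta_0\le K\sum_{i\in I}h_i$, and Lemma \ref{lem:return} completes the proof.
\end{proof}

This leads to the second main result.

\begin{theorem}\label{thm:two}
Let $M$ be a complete $\CAT(\kappa)$ space, $\kappa>0$, with $\diam(M)<D_\kappa/2$ and $\dim M\le2$. Let $A$ and $B$ be any non-empty closed convex subsets of $M$. Then, for every starting point, $\{a_n\}$ and $\{b_n\}$ converge strongly to points $a\in A$ and $b\in B$ with $P_B(a)=b$ and $P_A(b)=a$. If $d(A,B)=0$, then $a=b\in A\cap B$.
\end{theorem}

\begin{proof}
We take $\kappa=1$. By Lemma \ref{lem:meet} we may assume $\delta>0$.

We first show that $\{b_n\}$ is totally bounded. By \eqref{eq:geod} and Lemma \ref{lem:round}(iii), each set $P_B(S(n,m))$ is the image of the unit square under a map whose Lipschitz constant depends only on $D$. Given $\eta>0$, this set is therefore covered by $N(\eta)$ balls of radius $\eta$, where $N(\eta)$ does not depend on $n$ or $m$. Choose an odd $n$ for which the bound in Lemma \ref{lem:strip} is less than $\eta$. Taking $m$ large, we see that every finite subset of $\{x_{k+1}:k>n,\ k\text{ odd}\}$ is covered by $N(\eta)$ balls of radius $2\eta$. So this set contains at most $N(\eta)$ points with mutual distances greater than $4\eta$. Total boundedness follows.

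By completeness there are odd $n_1<n_2<\cdots$ and $b\in B$ with $x_{n_j+1}\to b$. Then $x_{n_j+2}\to a:=P_A(b)$. Lemma \ref{lem:fan}(i) gives $h_n\to0$, so also $x_{n_j}\to a$. By \eqref{eq:geod}, every point of $S(n_j,n_{j+1})$ lies within
\[
\eta_j:=d(x_{n_j},x_{n_{j+1}})+d(x_{n_j+1},x_{n_{j+1}+1})\longrightarrow0
\]
of the segment $[x_{n_j},x_{n_j+1}]$, on which $P_B$ equals $x_{n_j+1}$. For odd $k$ with $n_j<k<n_{j+1}$, Lemma \ref{lem:strip} now gives
\[
d(x_{k+1},x_{n_j+1})\le K\sqrt{t_{n_j}-t_\infty}+K\eta_j .
\]
Hence $b_n\to b$. Continuity of the projections gives $a_n\to a$ and $P_B(a)=b$.
\end{proof}

For disjoint sets, Theorem \ref{thm:two} asserts that the limits are mutually nearest. They form a best approximation pair whenever \eqref{eq:gap} holds, by Theorem \ref{thm:round}, and also in non-positive curvature.

\begin{corollary}\label{cor:zero}
Let $X$ be a complete $\CAT(0)$ space with $\dim X\le2$. Let $A,B\subseteq X$ be non-empty closed convex sets whose distance is attained. Then, for every starting point, $(a_n,b_n)$ converges strongly to a best approximation pair.
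\end{corollary}

\begin{proof}
The projections are nonexpansive and $P_AP_B$ has a fixed point, so $\{x_n\}$ lies in a closed ball $M$. For small $\kappa>0$ this ball satisfies the hypotheses of Theorem \ref{thm:two}. Replacing $A$ and $B$ by their intersections with $M$ does not change the sequence. Hence $(a_n,b_n)$ converges to a pair $(a,b)$, and by continuity $P_B(a)=b$ and $P_A(b)=a$ in $X$. In a $\CAT(0)$ space every such pair is a best approximation pair \cite[Section 3]{ALN}.
\end{proof}

\section{Examples in Dimension Three}

The first example shows that \eqref{eq:gap} is sharp for all $\alpha$ and $\beta$, and that Theorem \ref{thm:two} fails in dimension three even for compact sets. The iterates spiral towards a circle. Bauschke and Noll \cite{BN} used such a spiral for non-convex planar sets; here the curvature of the sphere allows both sets to be convex.

\begin{proposition}\label{prop:sphere}
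Let $\alpha,\beta\ge0$ and $\alpha+\beta<\delta<\pi/2$. There are a compact convex set $M\subseteq\mathbb S^3$ with $\diam(M)<\pi/2$, an $\alpha$-round set $A\subseteq M$ and a $\beta$-round set $B\subseteq M$ with $d(A,B)=\delta$, and a starting point such that neither $\{a_n\}$ nor $\{b_n\}$ $\Delta$-converges. Moreover, no sequence of points $y_n\in[x_n,x_{n+1}]$ $\Delta$-converges.
\end{proposition}

\begin{proof}
We construct the sequence first and the sets afterwards. Choose $\sigma>\alpha$ and $\tau>\beta$ with $\sigma+\tau=\delta$. Put $(\sigma_n,\omega_n)=(\sigma,\alpha)$ for odd $n$ and $(\sigma_n,\omega_n)=(\tau,\beta)$ for even $n$. Choose $r>0$ with $\delta+2r<\pi/2$. Let $U,U'\subseteq\mathbb S^3\subseteq\mathbb R^4$ be the closed balls of radius $r$ about $(0,0,\cos\sigma,-\sin\sigma)$ and $(0,0,\cos\tau,\sin\tau)$. Their closed convex hull $M$ has diameter at most $\delta+2r$, because balls of this radius are convex.

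For a small $\rho>0$ and large $n$, define
\begin{gather*}
\rho_n=\rho+n^{-1/3},\qquad
u_n=\Big(\rho_n\cos\log n,\ \rho_n\sin\log n,\ \sqrt{1-\rho_n^2}\Big),\\
H=\frac{\rho^2\cos\sigma\cos\tau}{\sin\delta},\qquad
\theta_n=\sigma_n+\frac Hn,\qquad
x_n=\big(u_n\cos\theta_n,\ (-1)^n\sin\theta_n\big).
\end{gather*}
We fix $\rho$ so small that, for large $n$, the odd terms lie in $U$ and the even terms in $U'$. Note that $t_n=d(x_n,x_{n+1})\to\delta$. We have
\[
x_{n-1}=\mu_nx_n-(-1)^n\nu_n(0,0,0,1)+w_n,
\]
where
\[
\mu_n=\frac{\cos\theta_{n-1}}{\cos\theta_n},\quad
\nu_n=\frac{\sin(\theta_{n-1}+\theta_n)}{\cos\theta_n},\quad
w_n=\big((u_{n-1}-u_n)\cos\theta_{n-1},\,0\big).
\]
For $m\ne n$ of the same parity, it follows that
\begin{equation}\label{eq:expand}
\ip{x_{n-1}}{x_n}-\ip{x_{n-1}}{x_m}=\mu_n(1-\ip{x_n}{x_m})+R_{m,n},
\end{equation}
where $R_{m,n}=\nu_n(\sin\theta_m-\sin\theta_n)-\ip{w_n}{x_m-x_n}$. We claim that
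\begin{equation}\label{eq:small}
R_{m,n}=o(|x_m-x_n|^2)\qquad\text{as }N:=\min\{m,n\}\to\infty .
\end{equation}
By passing to subsequences of pairs $(m,n)$, it suffices to treat the three cases below. Here $K$ denotes positive constants independent of $m$ and $n$. We shall use the estimates
\begin{equation}\label{eq:rough}
|R_{m,n}|\le K\Big(\Big|\frac1m-\frac1n\Big|+\frac{|x_m-x_n|}N\Big),\qquad
|u_m-u_n|\le K|x_m-x_n|.
\end{equation}
The first holds because $|w_n|=O(1/n)$, and the second because $|x_m-x_n|^2\ge|u_m-u_n|^2\cos\theta_m\cos\theta_n$.

\emph{Case 1: $m-n=j$ is a non-zero constant.} With $T_n=(-\sin\log n,\cos\log n,0,0)$, we have
\[
x_m-x_n=\frac{j\rho\cos\sigma_n}nT_n+o(1/n),\qquad
w_n=-\frac{\rho\cos\sigma_{n-1}}nT_n+o(1/n).
\]
By the choice of $H$,
\[
R_{m,n}=\frac j{n^2}\big(-H\sin\delta+\rho^2\cos\sigma\cos\tau\big)+o(n^{-2})=o(n^{-2}),
\]
while $|x_m-x_n|\ge1/(Kn)$.

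\emph{Case 2: $|m-n|\to\infty$ and $\max\{m,n\}\le2N$.} Here
\[
|u_m-u_n|\ge2\rho\sin\big(\tfrac12|\log(m/n)|\big)\ge\frac{|m-n|}{KN}.
\]
So \eqref{eq:rough} gives $|R_{m,n}|\le K|x_m-x_n|^2/|m-n|$.

\emph{Case 3: $\max\{m,n\}>2N$.} Here $|u_m-u_n|\ge|\rho_m-\rho_n|\ge N^{-1/3}/K$. So \eqref{eq:rough} gives $|R_{m,n}|\le KN^{-1/3}|x_m-x_n|^2$.

This proves \eqref{eq:small}. Now $|x_m-x_n|^2=2(1-\ip{x_n}{x_m})$, and
\[
\mu_n-\lambda_{\omega_n}(t_{n-1})=(\tan\sigma_n-\tan\omega_n)\sin\delta+o(1)
\]
is bounded below by a positive number for large $n$. By \eqref{eq:expand} and \eqref{eq:small}, there is a large even $n_0$ such that, for all $m,n>n_0$ of the same parity, $x_m$ belongs to
\[
W_n=\big\{z\in\mathbb S^3:\ \ip{x_{n-1}}{x_n}-\ip{x_{n-1}}z\ge\lambda_{\omega_n}(t_{n-1})(1-\ip{x_n}z)\big\}.
\]
The defining inequality shows that $x_n$ is the point of $W_n$ nearest to $x_{n-1}$. Rewriting it in the form \eqref{eq:ball} shows that $W_n$ is a ball of radius $\pi/2-\omega_n$. Put
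\[
A=U\cap\{z_4\le-\sin\sigma\}\cap\bigcap_{\substack{n>n_0\\ n\text{ odd}}}W_n,\qquad
B=U'\cap\{z_4\ge\sin\tau\}\cap\bigcap_{\substack{n>n_0\\ n\text{ even}}}W_n .
\]
By Example \ref{ex:balls}, $A$ is $\alpha$-round and $B$ is $\beta$-round. They contain the odd and the even terms $x_n$, $n>n_0$, respectively. Hence $\{x_n\}_{n\ge n_0}$ is the alternating sequence starting from $x_{n_0}$. The conditions on $z_4$ give $d(A,B)\ge\delta$, and $t_n\to\delta$ gives equality.

Both $\{u_{2n}\}$ and $\{u_{2n-1}\}$ accumulate at every point of a circle, so neither the even nor the odd terms $x_n$ converge. If $y_n\in[x_n,x_{n+1}]$, then the first three coordinates of $y_n$ form a vector which is bounded away from zero and has direction $u_n+o(1)$. So $\{y_n\}$ does not converge either. Finally, in a compact space $\Delta$-convergence implies convergence, since the asymptotic center of a convergent subsequence is its limit.
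\end{proof}

The dimension bound in Theorem \ref{thm:two} is also sharp for intersecting sets. As in Hundal's example \cite{Hu}, the iterates below keep turning while losing little distance from the vertex of a cone. Cones over unbounded $\CAT(1)$ spaces are used in a similar way in \cite{Go,Ly} to produce non-compact convex hulls.

\begin{example}\label{ex:cone}
Let $M$ be $[0,\pi/5]\times\mathbb R^2$, with $\{0\}\times\mathbb R^2$ collapsed to a point $o$, and with the metric
\[
\cos d\big((r,\xi),(r',\xi')\big)=\cos r\cos r'+\sin r\sin r'\cos\min\{|\xi-\xi'|,\pi\}.
\]
This is a closed ball in the spherical cone over the $\CAT(1)$ space $\mathbb R^2$. It is a complete $\CAT(1)$ space \cite[Proposition I.5.9 and Theorem II.3.14]{BH} of diameter $2\pi/5$ and dimension three.

The function $f(s)=\exp(-s^3)$ is convex on $[1,\infty)$. Let $A$ and $B$ be the cones in $M$ over the disjoint closed convex sets
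\[
A'=[1,\infty)\times\{0\},\qquad B'=\{(s,y):s\ge1,\ y\ge f(s)\}.
\]
Then $A$ and $B$ are closed and convex, and $A\cap B=\{o\}$.

The planar alternating sequence with $\xi_1=(1,0)$ is given by $\xi_{2k-1}=(s_k,0)$ and $\xi_{2k}=(s_{k+1},f(s_{k+1}))$, where $s_1=1$ and
\[
s_{k+1}-s_k=3s_{k+1}^2f(s_{k+1})^2 .
\]
Hence $s_k\to\infty$ and
\[
\sum_kf(s_{k+1})^2=\sum_k\frac{s_{k+1}-s_k}{3s_{k+1}^2}\le\int_1^\infty\frac{ds}{3s^2}<\infty .
\]
The steps $\theta_n=|\xi_n-\xi_{n+1}|$ are non-increasing, with $\theta_1\le f(1)<1$ and $\theta_{2k}=f(s_{k+1})$. Thus $\sum_n\theta_n^2<\infty$.

By the distance formula, the alternating sequence in $M$ starting from $(\pi/5,\xi_1)$ is $x_n=(r_n,\xi_n)$, where $r_1=\pi/5$ and $\tan r_{n+1}=\tan r_n\cos\theta_n$. So $r_n$ decreases to a limit $r_\infty>0$. For each $n$ and all large $m$ we have $|\xi_m-\xi_n|\ge\pi$, and then $d(x_m,x_n)=r_m+r_n\ge2r_\infty$. Therefore $\{x_n\}$ has no convergent subsequence.
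\end{example}

\end{document}
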